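\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large \bf Convergence and Divergence of the Iterates}

\vspace{5pt}
{\Large \bf of the Selective Bi-coordinate Method}

\vspace{5pt}
{\Large \bf for Smooth Convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For convex problems, all limit points of Konnov's selective bi-coordinate
method are solutions, however its two tolerances $\delta_l$ and
$\varepsilon_l$ decrease to zero. We study when the whole sequence
converges, for a fixed convex function with Lipschitz gradient. The
trajectory has finite length if the ratios $\delta_{l-1}/\delta_l$ are
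bounded and $\sum_l\varepsilon_l^2(1/\delta_l-1/\delta_{l-1})<\infty$.
Examples with at most five variables show that the first condition is
necessary for convergence on all such problems under all admissible
choices of coordinates. So is the second one if $\varepsilon_l/\delta_l$ and
$\varepsilon_l^2/\delta_l$ are eventually monotone. For $\delta_l=\nu^l$
and $\varepsilon_l=\kappa^l$ the exact condition is $\kappa^2<\nu$.
The convergence proof rests on an inequality for convex hulls of arbitrary
polygonal paths. It also yields finite length of every bounded descent
sequence that satisfies the angle and Armijo conditions for a
differentiable convex function on $\mathbb{R}^n$.

{\bf Key words:} Convex optimization, bi-coordinate variations, threshold
control, convergence of iterates, counterexamples, finite length.
\end{abstract}

{\bf MSC codes:} 90C25, 90C30, 65K05, 52A40

\section{Introduction}\label{s1}

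We consider the resource allocation problem
\begin{equation}\label{eq:1.1}
\min_{x\in D}\to f(x),
\end{equation}
where
\begin{equation}\label{eq:1.2}
D=\Big\{x\in X \ \Big|\ \sum_{i=1}^n x_i=\beta\Big\},\qquad
X=[\alpha'_1,\alpha''_1]\times\dots\times[\alpha'_n,\alpha''_n].
\end{equation}
We write $D^*$ for its set of solutions and $f^*$ for its optimal value.
An equality with arbitrary non-zero coefficients takes this form after
scaling the variables.

The simplest feasible move transfers some amount from one coordinate to
another. In the selective methods of Konnov \cite{Kon16a,Kon16,Kon}, a
transfer is allowed if the two partial derivatives differ by at least
$\delta_l$ and the bounds leave room at least $\varepsilon_l$. When no such
pair remains, the current point $z^l$ is recorded and both tolerances are
reduced. In the convex case, the main theorem of \cite{Kon} states that
$f(z^l)\to f^*$ and that the limit points of $\{z^l\}$ lie in $D^*$. It
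needs no relation between the tolerances. It leaves open whether $\{z^l\}$
converges. In the market interpretation of the method, this is the question
whether the agents settle on one equilibrium or keep passing the commodity
around.

Several approaches to convergence of iterates are known. Fej\'er type
arguments cover the gradient method with the Armijo rule \cite{BGIS95} and
random coordinate methods \cite{CP15}. They require the direction to be the
anti-gradient, at least on average. Arguments based on error bounds, growth
conditions or {\L}ojasiewicz inequalities admit more general directions; see
\cite{AMA05} and, for bi-coordinate methods, \cite{TY09,RMS23,AC26}.
However, a smooth convex function need not satisfy even the
Kurdyka--{\L}ojasiewicz inequality \cite{BDLM10}. Finally, bounded
self-contracted curves in $\mathbb{R}^n$ have finite length
\cite{MP91,DDDL15}, in any norm \cite{ST17}, and some relaxations of this
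property were studied in \cite{DDD19}. But the sequences in question need
not be self-contracted, since an Armijo step can overshoot. On the negative
side, smooth convex functions are known on which exact coordinate
minimization \cite{BP22} and the conditional gradient method \cite{BCP24}
fail to converge. These examples do not involve threshold control.

Our goal is to find how far the theorem of \cite{Kon} can be improved in
this direction. We take a fixed convex function with Lipschitz gradient and
show that the answer depends on a concordance of the tolerances. The whole
trajectory converges if $\delta_l$ decreases at most geometrically from one
stage to the next and $\varepsilon_l$ is small relative to $\sqrt{\delta_l}$
in the sense of an explicit series. We then construct three examples of
divergence, which make these conditions necessary for tolerances with
eventually monotone ratios $\varepsilon_l/\delta_l$ and
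$\varepsilon_l^2/\delta_l$. If $\varepsilon_l^2/\delta_l$ is unbounded, the
solution set can even be a segment all of whose points are limit points,
whichever admissible pairs are selected. To our knowledge, these results
and the geometric inequality of Section \ref{s3} are new.

\section{Basic preliminaries and assumptions}\label{s2}

We denote the Euclidean norm by $\|\cdot\|$ and the coordinate vectors by
$e^i$. We also set $g_i(x)=\partial f(x)/\partial x_i$ and
$t_+=\max\{t,0\}$. The problems under study are the following.

\medskip
{\bf (A)} {\em The set $D$ is nonempty,
$-\infty<\alpha'_i<\alpha''_i<+\infty$ for all $i$, and $f$ is convex with
Lipschitz gradient on an open convex set containing $X$.}

\medskip
For fixed data, the method of \cite{Kon} reads as follows.

\medskip\noindent
{\bf Method (BCV).} Take $z^0\in D$, numbers $\sigma,\theta\in(0,1)$, and
positive non-increasing sequences $\{\delta_l\}$, $\{\varepsilon_l\}$
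tending to zero. Stage $l=1,2,\dots$ starts at $x=z^{l-1}$.\\
{\em Step 1:} Call a pair $(i,j)$ {\em free} if
$x_i\ge\alpha'_i+\varepsilon_l$ and $x_j\le\alpha''_j-\varepsilon_l$, and
{\em admissible} if in addition $g_i(x)-g_j(x)\ge\delta_l$. If there is no
admissible pair, set $z^l=x$ and end the stage. Otherwise choose any such
pair.\\
{\em Step 2:} Set $d=e^j-e^i$ and
$\gamma=\min\{x_i-\alpha'_i,\alpha''_j-x_j\}$. Find the largest
$\lambda\in\{\gamma,\theta\gamma,\theta^2\gamma,\dots\}$ with
\begin{equation}\label{eq:2.1}
f(x+\lambda d)\le f(x)-\sigma\lambda\,(g_i(x)-g_j(x)),
\end{equation}
replace $x$ by $x+\lambda d$, and return to Step 1.

\medskip
A {\em run} is a realization of the method with some choice of admissible
pairs. Its {\em iterates} are all the successive points $x$. The next
statement is a special case of \cite[Theorem 1]{Kon}.

\begin{proposition}\label{pro:2.1}
Under {\bf (A)}, each stage of each run is finite, $f(z^l)\to f^*$, and all
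limit points of $\{z^l\}$ belong to $D^*$.
\end{proposition}

We will use two conditions on the tolerances.

\medskip
{\bf (B1)} $\ \displaystyle\sup_{l\ge2}\ \delta_{l-1}/\delta_l<\infty$.

\medskip
{\bf (B2)} $\ \displaystyle\sum_{l\ge2}\varepsilon_l^2
\Big(\frac1{\delta_l}-\frac1{\delta_{l-1}}\Big)<\infty$.

\medskip
We also need the usual decomposition of a feasible displacement into
transfers.

\begin{lemma}\label{lm:2.1}
For $y,z\in D$ there are numbers $c_{ij}\ge0$, positive only if $z_i>y_i$
and $z_j<y_j$, such that $y-z=\sum c_{ij}(e^j-e^i)$ and
$\sum c_{ij}=\|y-z\|_1/2$. The sum of $c_{ij}$ over the pairs that are not
free at $z$ in stage $l$ is at most $n\varepsilon_l$.
\end{lemma}
{\bf Proof.}
For $y\ne z$ take $c_{ij}=2(z_i-y_i)_+(y_j-z_j)_+/\|y-z\|_1$. Then
$\sum_jc_{ij}=(z_i-y_i)_+$ and $\sum_ic_{ij}=(y_j-z_j)_+$. The first
quantity is less than $\varepsilon_l$ if $z_i<\alpha'_i+\varepsilon_l$, and
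the second one is less than $\varepsilon_l$ if
$z_j>\alpha''_j-\varepsilon_l$. For a given index at most one of them is
non-zero. \QED

\section{An inequality for polygonal paths}\label{s3}

Take arbitrary points $x^0,\dots,x^N\in\mathbb{R}^n$ and set
$$
r_j=\dist(x^j,\conv\{x^0,\dots,x^{j-1}\}),\qquad
H_j(u)=\max_{i\le j}\langle u,x^i\rangle .
$$
Clearly, $r_j\le\|x^j-x^{j-1}\|$. We show that, for a long path in a
bounded set, the sum of the $r_j$ is only a small fraction of the length.
Measuring progress by support functions goes back to the mean width
argument of \cite{MP91}; see also \cite{DDDL15}. An induction on dimension
was used for self-contracted curves in \cite{ST17}.

If $r_j>0$, let $u^j$ be the unit vector pointing to $x^j$ from its
projection on the above hull. Otherwise let $u^j=0$. In both cases
\begin{equation}\label{eq:3.1}
\langle u^j,x^j\rangle=H_{j-1}(u^j)+r_j .
\end{equation}
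For an interval of indices $J=(p,q]=\{p+1,\dots,q\}$ define
$$
R(J)=\sum_{j\in J}r_j,\qquad \ell(J)=\sum_{j\in J}\|x^j-x^{j-1}\|,
$$
$$
U(J)=\conv(\{0\}\cup\{u^j \mid j\in J\}),\qquad
G(J)=\max_{u\in U(J)}\{H_q(u)-H_p(u)\}.
$$
The value $G(J)$ does not decrease when $J$ is enlarged, and $G(J)\ge r_j$
for $j\in J$. We call $J$ {\em $(k,\rho)$-flat} if all $u^j$, $j\in J$, lie
within distance $\rho$ of a single $k$-dimensional linear subspace.

\begin{lemma}\label{lm:3.1}
For $k\in\{0,\dots,n\}$ and $\eta\in(0,1]$ there are $\rho>0$ and $C\ge0$,
depending only on $k$ and $\eta$, such that each $(k,\rho)$-flat interval
$J$ satisfies
$$
R(J)\le\eta\,\ell(J)+C\,G(J).
$$
\end{lemma}
{\bf Proof.}
For $k=0$ take $\rho=1/2$, which forces $R(J)=0$. Let $k\ge1$, and let
$\rho'$ and $C'$ correspond to $k-1$ and $\eta/4$. Set
$c=\eta/(4(C'+1))$. The unit ball of $\mathbb{R}^k$ has a finite
$c\rho'/(16k)$-net. Denote its cardinality by $m$ and set
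$$
\rho=\min\{\rho'/2,\ c\eta/(8m)\}.
$$
Let $J$ be $(k,\rho)$-flat with subspace $E$. Denote the orthogonal
projection on $E$ by $\pi$, and fix such a net in the unit ball of $E$.
Note that $\|u-\pi u\|\le\rho$ for all $u\in U(J)$.

Starting from the left end of $J$, repeatedly cut off the shortest interval
that is not $(k-1,\rho')$-flat. Call these intervals {\em blocks}. What
remains is $(k-1,\rho')$-flat or empty, and the same is true of a block
without its last index. Hence
$$
R(B)\le(\eta/4)\ell(B)+(C'+1)G(B)
$$
for each block $B$ and for the remainder. Call a block {\em heavy} if
$G(B)>c\,\ell(B)$. The other blocks satisfy $R(B)\le(\eta/2)\ell(B)$. Since
always $R(B)\le\ell(B)$, we obtain
\begin{equation}\label{eq:3.2}
R(J)\le(\eta/2)\ell(J)+(C'+1)G(J)+\sum_{B\ {\rm heavy}}\ell(B).
\end{equation}

To estimate the last sum, put $\ell_j=\ell((0,j])$ and, for
$v\in\pi U(J)$, define
$$
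P_j(v)=\min\{H_j(u)+\langle v-u,x^j\rangle+\rho\ell_j
\mid u\in U(J),\ \pi u=v\}.
$$
Since $\|v-u\|\le\rho$, each expression under the minimum is non-decreasing
in $j$ and grows over $J$ by at most $G(J)+2\rho\ell(J)$. Therefore
$P_j(v)$ has the same two properties. Besides,
$P_j(v)\ge\langle v,x^j\rangle+\rho\ell_j$.

Let $B=(p,q]$ be heavy. There are $i\in B$ and $u^*\in U(B)$ such that the
concave function $F(u)=\langle u,x^i\rangle-H_p(u)$ satisfies
$F(u^*)=G(B)>c\,\ell(B)$. By (\ref{eq:3.1}),
$$
F(u^j)\ge\langle u^j,x^i-x^j\rangle\ge-\ell(B)\quad\mbox{for } j\in B .
$$
Hence $F\ge-\ell(B)$ on $U(B)$, and
$$
F\ge(c/2)\ell(B)\quad\mbox{on}\quad
V=(1-c/4)u^*+(c/4)U(B)\subseteq U(J).
$$

Take any unit vector $e\in E$. Since $B$ is not $(k-1,\rho')$-flat, some
$u^j$, $j\in B$, is at distance greater than $\rho'$ from $E\cap e^\perp$.
This gives $|\langle e,u^j\rangle|\ge\rho'-\rho\ge\rho'/2$. As
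$0\in U(B)$, the set $\pi U(B)$ has width at least $\rho'/2$ in every
direction of $E$. By John's theorem, a $k$-dimensional convex body contains
an ellipsoid whose $k$-fold dilation about its center covers the body.
Thus $\pi U(B)$ contains a ball of $E$ of radius $\rho'/(4k)$, and $\pi V$
contains one of radius $c\rho'/(16k)$. So some point of the net has the
form $v=\pi u$ with $u\in V$. For this point,
\begin{align*}
P_q(v)-P_p(v)&\ge P_i(v)-P_p(v)\\
&\ge F(u)+\langle v-u,x^i-x^p\rangle+\rho(\ell_i-\ell_p)\ge(c/2)\ell(B).
\end{align*}
The blocks are disjoint and the net has $m$ points, hence
$$
\sum_{B\ {\rm heavy}}\ell(B)\le\frac{2m}{c}\big(G(J)+2\rho\ell(J)\big)
\le\frac{2m}{c}G(J)+\frac\eta2\ell(J).
$$
Together with (\ref{eq:3.2}), this completes the induction. \QED

\begin{theorem}\label{thm:3.1}
For each $n$ and $\eta>0$ there is a number $C(n,\eta)$ such that all
points $y^0,\dots,y^N\in\mathbb{R}^n$ satisfy
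$$
\sum_{r=0}^{N-1}\dist(y^r,\conv\{y^{r+1},\dots,y^N\})
\le\eta\sum_{r=0}^{N-1}\|y^{r+1}-y^r\|+C(n,\eta)\diam\{y^0,\dots,y^N\}.
$$
\end{theorem}
{\bf Proof.}
We may assume $\eta\le1$. Apply Lemma \ref{lm:3.1} to $x^j=y^{N-j}$ with
$k=n$ and $J=(0,N]$. This interval is $(n,\rho)$-flat for any $\rho$, and
$G(J)$ does not exceed the diameter. \QED

\section{Convergence of the whole sequence}\label{s4}

Throughout this section we assume {\bf (A)} and fix a run. The letter $C$
denotes constants that may depend on the problem and the run, but not on
iteration indices. Choose $x^*\in D^*$ and set
$$
g^*=f'(x^*),\qquad \mu(x)=\langle g^*,x-x^*\rangle,\qquad
\varphi(x)=f(x)-f^*-\mu(x).
$$
Then $\mu\ge0$ on $D$, and $\varphi$ is convex and non-negative on the open
set from {\bf (A)}. Take the Lipschitz constant $L$ of the gradient so large
that $x-\varphi'(x)/L$ lies in this set for all $x\in D$. The inequality
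$0\le\varphi(x-\varphi'(x)/L)\le\varphi(x)-\|\varphi'(x)\|^2/(2L)$ gives
\begin{equation}\label{eq:4.1}
\|\varphi'(x)\|^2\le2L\varphi(x)\quad\forall x\in D .
\end{equation}
In particular, $\sqrt\varphi$ is Lipschitz on $D$.

Call a pair $(i,j)$, and a step made with it, {\em neutral} if
$g^*_i=g^*_j$, {\em downward} if $g^*_i>g^*_j$, and {\em upward} otherwise.
Let $\omega$ be the least non-zero value of $|g^*_i-g^*_j|$, with
$\omega=1$ if there is none. By Proposition \ref{pro:2.1} and
(\ref{eq:4.1}), $\varphi'$ tends to zero along the iterates. Fix $l_0\ge1$
such that $\delta_{l_0}\le\omega/2$ and $\|\varphi'\|\le\omega/4$ at
$z^{l_0}$ and at all later iterates. At these points
$g_i-g_j\ge\omega/2$ for downward pairs and $g_i-g_j<0$ for upward ones.
Therefore, from $z^{l_0}$ on:

(a) no upward steps are made;

(b) a downward step reduces $\mu$ by at least $\omega\lambda$;

(c) a neutral step of stage $l$ keeps $\mu$ and reduces $\varphi$ by at
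least $\sigma\delta_l\lambda$;

(d) no downward pair is free when a stage ends.

\medskip
We first draw a consequence of the stopping rule.

\begin{lemma}\label{lm:4.1}
For $l\ge l_0$ we have $\mu(z^l)\le C\varepsilon_l$, and each $y\in D$ with
$\mu(y)\le\mu(z^l)$ satisfies
\begin{equation}\label{eq:4.2}
\varphi(z^l)-\varphi(y)\le(\delta_l/2)\|y-z^l\|_1
+C\varepsilon_l\sqrt{\varphi(z^l)} .
\end{equation}
\end{lemma}
{\bf Proof.}
Apply Lemma \ref{lm:2.1} to $z=z^l$ and $y$, and let $W$ be the sum of
$c_{ij}$ over the free upward pairs. By (d),
$$
\mu(y)-\mu(z)=\sum c_{ij}(g^*_j-g^*_i)\ge\omega W-C\varepsilon_l .
$$
For $y=x^*$ this gives the first assertion. For $\mu(y)\le\mu(z)$ it gives
$W\le C\varepsilon_l$. By convexity,
$$
\varphi(z)-\varphi(y)\le\sum c_{ij}\langle\varphi'(z),e^i-e^j\rangle .
$$
For a free neutral pair the scalar product equals
$g_i(z)-g_j(z)<\delta_l$. The other pairs have total weight at most
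$W+n\varepsilon_l$, and for them we use (\ref{eq:4.1}). \QED

\begin{theorem}\label{thm:4.1}
Let {\bf (A)}, {\bf (B1)} and {\bf (B2)} hold. Then in each run of (BCV)
the sum of all the stepsizes is finite, and the iterates converge to a
point of $D^*$.
\end{theorem}
{\bf Proof.}
Let $l_{r+1}$ be the first index $l$ with $\delta_l\le\delta_{l_r}/4$,
$r=0,1,\dots$ By {\bf (B1)}, $\delta_{l_r}/\delta_{l_{r+1}}\le C$. Set
$$
y^r=z^{l_r},\qquad q_r=\varepsilon_{l_r}^2/\delta_{l_r},\qquad
\xi_r=\varphi(y^r)/\delta_{l_r}.
$$
The terms in {\bf (B2)} with $l_r<l\le l_{r+1}$ add up to at least
$3q_{r+1}/4$, hence $\sum q_r<\infty$. Let $\Lambda_r$ be the sum of the
neutral stepsizes between $y^r$ and $y^{r+1}$, and let
$S_N=\sum_{r<N}\Lambda_r$. By (a)--(c) and Lemma \ref{lm:4.1}, all the
downward stepsizes after $y^r$ add up to at most $C\varepsilon_{l_r}$. It
therefore suffices to bound $S_N$. We also have
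\begin{equation}\label{eq:4.3}
\sum_{r<N}\|y^{r+1}-y^r\|_1\le2S_N+C .
\end{equation}

Taking $l=l_r$ and $y=x^*$ in (\ref{eq:4.2}) gives
$\xi_r\le C+C\sqrt{q_r\xi_r}$, so $\{\xi_r\}$ is bounded. Taking
$y=y^{r+1}$ and using $C\sqrt{q_r\xi_r}\le\xi_r/4+C^2q_r$ gives
$$
\xi_r\le\xi_{r+1}/4+\|y^{r+1}-y^r\|_1/2+\xi_r/4+C^2q_r .
$$
Summation and (\ref{eq:4.3}) yield
\begin{equation}\label{eq:4.4}
\sum_{r<N}\xi_r\le2S_N+C .
\end{equation}

Only downward steps can increase $\varphi$. Since $\sqrt\varphi$ is
Lipschitz, it does not exceed $\sqrt{\varphi(y^r)}+C\varepsilon_{l_r}$ at
any iterate after $y^r$. So all the downward steps after $y^r$ together
increase $\varphi$ by at most
$$
C\varepsilon_{l_r}\big(\sqrt{\varphi(y^r)}+\varepsilon_{l_r}\big)
=C\delta_{l_r}\big(\sqrt{q_r\xi_r}+q_r\big).
$$
In view of (c), each point $y=y^s$ with $s>r$ satisfies
$\mu(y)\le\mu(y^r)$ and
$$
\varphi(y)\le\varphi(y^r)-\sigma\delta_{l_{r+1}}\Lambda_r
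+C\delta_{l_r}\big(\sqrt{q_r\xi_r}+q_r\big).
$$
Both inequalities extend to convex combinations of these points. Comparing
with (\ref{eq:4.2}) and dividing by $\sigma\delta_{l_{r+1}}$, we find a
constant $C_1>0$ such that
$$
\Lambda_r\le C_1\Big(\dist(y^r,\conv\{y^{r+1},\dots,y^N\})
+\sqrt{q_r\xi_r}+q_r\Big)\quad\mbox{for } r<N .
$$
Now sum over $r<N$. For the distances use Theorem \ref{thm:3.1} with
$\eta=1/(4C_1)$ and (\ref{eq:4.3}). For the square roots use the
Cauchy--Schwarz inequality and (\ref{eq:4.4}). The result is
$$
S_N\le S_N/2+C\sqrt{S_N+1}+C ,
$$
so $\{S_N\}$ is bounded. Hence the iterates converge, and their limit is in
$D^*$ by Proposition \ref{pro:2.1}. \QED

\section{Some examples of divergence}\label{s5}

In this section $\sigma$, $\theta$ and the tolerances are given, and we
construct problems for them. We always take $\beta=0$ and write $w$ for
$x_1$.

\subsection{Fast reduction of the gradient tolerance}

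After a sharp drop of $\delta_l$, the method may follow a very gentle slope
for a long way before it uses a steep one.

\begin{proposition}\label{pro:5.1}
If {\bf (B1)} fails, there are a problem with $n=3$ satisfying {\bf (A)}
and a run for which $\{z^l\}$ does not converge.
\end{proposition}
{\bf Proof.}
Let $X=[-1,1]^2\times[-3,3]$ and $z^0=(1,0,-1)$. Fix an integer
$p\ge8/\sigma$, set $\rho_r=10^{-r}$, and define
$$
f(x)=\sum_{r\ge1}c_r\big(w-\rho_r(2+(-1)^rx_2)\big)_+^p,\qquad
c_r=\frac{\delta_{l_r-1}}{p(7\rho_r)^{p-1}} .
$$
Since {\bf (B1)} fails and the tolerances tend to zero, we can choose
$2\le l_1<l_2<\dots$ so that $\varepsilon_{l_1-1}\le1$ and
$$
\rho_r7^{1-p}\delta_{l_r-1}\ge2\delta_{l_r},\qquad
pc_{r+1}\le2^{-r}\delta_{l_r}\qquad(r\ge1).
$$
Then $f$ is convex, non-negative and twice continuously differentiable.
Besides, $g_3=0$ and $|g_2|\le g_1/10$. On $D$, the terms with numbers
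greater than $r$ contribute at most $\delta_{l_r}$ to $g_1$ and at most
$\delta_{l_r}/10$ to $|g_2|$. The terms with numbers less than $r$ vanish
for $w\le10\rho_r$.

Consider a run that takes $(2,3)$ or $(3,2)$ whenever one of these pairs is
admissible. No pair $(i,1)$ is admissible, so $w$ never increases. For
$w>0$ we have $f\le wg_1/p$. Hence a step with a pair $(1,j)$ satisfies
$0.9\,\sigma\lambda g_1\le wg_1/p$ by (\ref{eq:2.1}), which gives
$\lambda\le w/4$. In particular, $w$ stays positive.

If $w\le6\rho_r$, then
$g_1\le(5/7)^{p-1}\delta_{l_r-1}+\delta_{l_r}\le\delta_{l_r-1}/2$. So $w$
is not reduced from such a point before stage $l_r$. If $w\ge10\rho_r$,
then $g_1\ge\delta_{l_r-1}$, and the pair $(1,3)$ is admissible in stage
$l_r-1$. Thus stage $l_r$ begins with $4\rho_r\le w<10\rho_r$. For this $w$
and any $x_2\in[-1,1]$,
$$
(-1)^{r+1}g_2\ge\rho_r7^{1-p}\delta_{l_r-1}-\delta_{l_r}/10\ge\delta_{l_r}.
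$$
The run therefore first brings $x_2$ within $\varepsilon_{l_r}$ of
$(-1)^r$. During the whole stage $(-1)^rg_2\le\delta_{l_r}/10$, so the
reverse transfer between coordinates 2 and 3 is not admissible. The steps
with the pair $(1,2)$ change $x_2$ by at most $10\rho_r$ in total. Hence
$|z_2^{l_r}-(-1)^r|\le\varepsilon_{l_r}+10\rho_r\to0$. \QED

\subsection{Slow reduction of the bound tolerance}

A coordinate within $\varepsilon_l$ of its lower bound cannot decrease in
stage $l$. The remaining coordinates then adjust to its value, and their
best position may oscillate as this value tends to the bound. The effect
resembles the non-convergent central path in \cite{BP22}.

We must keep the coordinate from jumping onto the bound. To this end we
take $\alpha'_1=0$ and functions of the form
\begin{equation}\label{eq:5.1}
f(x)=\frac M2(x_1-x_2)^2+\Psi(x_1,x_3),\qquad M=\frac{B}{b^2},\quad
b=\frac\sigma5,
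\end{equation}
where $B>0$ and $\Psi(w,t)$ is convex and differentiable. Let $z_1^0>0$.

\begin{lemma}\label{lm:5.1}
Let a step of stage $l$ be made from a point with
\begin{equation}\label{eq:5.2}
|x_1-x_2|\le bx_1,\qquad x_1\ge\min\{z_1^0,\varepsilon_l/2\}.
\end{equation}
Suppose that either the step keeps $x_1$ and $x_2$, or
$|\Psi_w|+|\Psi_t|\le Bx_1$ at this point. Then the new point also
satisfies (\ref{eq:5.2}).
\end{lemma}
{\bf Proof.}
Suppose the step changes $x_1$ or $x_2$. Then $k=d_1-d_2\in\{\pm1,\pm2\}$.
Put $u=x_1-x_2$. We have $\langle f'(x),d\rangle=Mku+\chi<0$, where
$|\chi|\le Bw$. Define $\zeta>0$ by $\lambda=-\zeta(Mku+\chi)/(Mk^2)$.
Since $\Psi$ is convex,
$$
f(x+\lambda d)-f(x)\ge\lambda(Mku+\chi)+Mk^2\lambda^2/2 .
$$
With (\ref{eq:2.1}) this gives $\zeta\le2(1-\sigma)$, hence
$|1-\zeta|\le1-\sigma\zeta$. The new value of $u$ is
$\tilde u=(1-\zeta)u-\zeta\chi/(Mk)$, so
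$$
|\tilde u|\le(1-5b\zeta)bw+\zeta b^2w=b(w-4\zeta bw).
$$
On the other hand, $\lambda\le\zeta(b+b^2)w\le1.2\,\zeta bw\le w/2$. The
new value $\tilde w\ge w-\lambda$ thus satisfies $|\tilde u|\le b\tilde w$
and $\tilde w\ge w/2$. Finally, $w$ can decrease only if
$w\ge\varepsilon_l$. \QED

Note that (\ref{eq:5.2}) is also preserved when $l$ increases.

\begin{proposition}\label{pro:5.2}
Suppose $\varepsilon_l^2/\delta_l$ does not tend to zero. Then there are a
problem with $n=4$ satisfying {\bf (A)} and a nonempty relatively open
subset of $D$ such that $\{z^l\}$ fails to converge in every run started in
this subset. If $\varepsilon_l^2/\delta_l$ is unbounded, the problem can be
chosen so that $D^*$ is a non-degenerate segment and coincides with the set
of limit points of $\{z^l\}$ in every such run.
\end{proposition}
{\bf Proof.}
Choose indices $l_r$ and a number $K>0$ with
$800\,\delta_{l_r}\le K\varepsilon_{l_r}^2$. In the unbounded case require
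also that $\delta_{l_r}/\varepsilon_{l_r}^2\to0$. By thinning out, we make
the segments $T_r=[\ln(\varepsilon_{l_r}/2),\ln\varepsilon_{l_r}]$ lie at
distance at least 10 from each other. Take a sequence $\{s_r\}$ dense in
$[-1,1]$ and a $C^2$ function $s:\mathbb{R}\to[-1,1]$ with
$|s'|,|s''|\le1$ and $s=s_r$ on $T_r$. Define
$$
\psi(w,t)=w^2\Big(1+\frac{(t-s(\ln w))^2}{100}\Big)\ \mbox{ for } w>0,
\qquad\psi(w,t)=0\ \mbox{ for } w\le0 .
$$
Writing $P=(t-s(\tau))^2$ with $\tau=\ln w$, we have for $w>0$
\begin{gather*}
\psi_w=w\Big(2+\frac{2P+P_\tau}{100}\Big),\qquad
\psi_t=\frac{w^2(t-s)}{50},\qquad \psi_{tt}=\frac{w^2}{50},\\
\psi_{ww}=2+\frac{2P+3P_\tau+P_{\tau\tau}}{100},\qquad
\psi_{wt}=\frac{w(2P_t+P_{\tau t})}{100}.
\end{gather*}
For $|t|<2$ this gives $1.7\le\psi_{ww}\le2.5$ and $|\psi_{wt}|\le0.14w$,
so the Hessian is positive definite. The gradient is continuous across
$w=0$. Hence $\psi$ is convex with Lipschitz gradient on $(-2,2)^2$. For
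$w\in[0,1]$ and $|t|\le1$ we also have $\psi_w\ge w$ and
$|\psi_w|+|\psi_t|\le3w$.

Take (\ref{eq:5.1}) with $\Psi=K\psi$ and $B=3K$, and let
$$
X=[0,1]\times[-2,2]\times[-1,1]\times[-5,5].
$$
Then $D^*=\{(0,0,t,-t)\mid |t|\le1\}$. Start at any point of $D$ with
$|x_1-x_2|<bx_1$. By Lemma \ref{lm:5.1}, (\ref{eq:5.2}) holds throughout
every run. In particular, coordinates 2 and 4 stay at distance at least
$1/2$ from their bounds. Note that $g_4=0$.

Consider the point $z^l$ for $l=l_r$ with $r$ large. If
$w\ge\varepsilon_l$, the pairs $(1,4)$ and $(2,4)$ are free, whence
$$
K\varepsilon_l\le K\psi_w=g_1+g_2<2\delta_l\le K\varepsilon_l^2/400 .
$$
This is impossible for large $r$. Thus
$\varepsilon_l/2\le w<\varepsilon_l$ and $g_3=Kw^2(z_3^l-s_r)/50$. If
$z_3^l-s_r\ge\varepsilon_l$, the pair $(3,4)$ is free. If
$s_r-z_3^l\ge\varepsilon_l$, the pair $(4,3)$ is free. In either case
$|g_3|<\delta_l$. Consequently,
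$$
|z_3^l-s_r|\le\max\Big\{\varepsilon_l,\
\frac{200\,\delta_l}{K\varepsilon_l^2}\Big\}\le\frac14 .
$$
Since $\{s_r\}$ is dense, $\{z^l\}$ does not converge. In the unbounded
case the maximum tends to zero, and the second assertion follows from
Proposition \ref{pro:2.1}. \QED

\subsection{The borderline case}

If $\varepsilon_l^2/\delta_l\to0$, the same mechanism produces oscillations
of vanishing amplitude. When {\bf (B2)} fails, they can be accumulated in
two additional coordinates.

\begin{proposition}\label{pro:5.3}
Suppose {\bf (B2)} fails, $\delta_l/\varepsilon_l$ is bounded, and
$\varepsilon_l^2/\delta_l$ is eventually non-increasing. Then there are a
problem with $n=5$ satisfying {\bf (A)} and a run for which $\{z^l\}$ does
not converge.
\end{proposition}
{\bf Proof.}
We first select a subsequence of stages. Set $k_l=\delta_l/\varepsilon_l$.
Take $l_1\ge2$ in the range of monotonicity, and let $l_{r+1}$ be the first
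$l>l_r$ with $k_l\le k_{l_r}/20$. Write
$$
\bar\varepsilon_r=\varepsilon_{l_r},\qquad\bar\delta_r=\delta_{l_r},\qquad
q_r=\bar\varepsilon_r^2/\bar\delta_r .
$$
The term of the series in {\bf (B2)} with $l=l_r$ is at most $q_r$. For
$l_r<l<l_{r+1}$ we have $\varepsilon_l<20\delta_l/k_{l_r}$, so the $l$-th
term is at most $400(\delta_{l-1}-\delta_l)/k_{l_r}^2$. Thus the terms with
$l_r\le l<l_{r+1}$ add up to at most $401q_r$. The same bound would hold
for the whole tail if $l_{r+1}$ did not exist. Hence the subsequence is
infinite and $\sum q_r=\infty$. Since $\bar\varepsilon_r=q_rk_{l_r}$ and
$q_r$ is non-increasing,
$$
\bar\varepsilon_{r+1}\le\bar\varepsilon_r/20,\qquad
\bar\delta_{r+1}\le\bar\delta_r/400 .
$$
After dropping finitely many members, we have
$\bar\delta_r\le\bar\varepsilon_r\le1$, and hence $\bar\delta_r\le q_r$.

Next we define the function. Let
$$
\psi_r(w,t)=\bar\varepsilon_r\big(\max\{w,\bar\varepsilon_r/8\}
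-\bar\varepsilon_r/4\big)-(-1)^r\bar\delta_rt,\qquad
\psi_0=\sup_{r\ge1}\psi_r .
$$
The function $\psi_0$ is convex and Lipschitz. It is non-negative because
$\psi_r\to0$ pointwise. Its Moreau envelope
$$
\psi(v)=\min_{v'\in\mathbb{R}^2}\{\psi_0(v')+8\|v-v'\|^2\}
$$
is convex with Lipschitz gradient and differs from $\psi_0$ by a bounded
amount. Moreover,
\begin{equation}\label{eq:5.3}
\psi'(v)=h\iff h\in\partial\psi_0(v-h/16).
\end{equation}
If the first argument grows from $w$ to $w'$, each $\psi_r$ grows by an
amount between 0 and $8(w')_+(w'-w)$. The same is then true of $\psi_0$,
and (\ref{eq:5.3}) gives $0\le\psi_w\le8w$ for $w\ge0$.

We claim that
\begin{equation}\label{eq:5.4}
\psi_t(w,t)=-(-1)^r\bar\delta_r\quad\mbox{if }\
\bar\varepsilon_r/2\le w\le\bar\varepsilon_r,\ \ |t|\le q_r/16 .
\end{equation}
Put $h=(\bar\varepsilon_r,-(-1)^r\bar\delta_r)$. The point
$(\hat w,\hat t)=(w,t)-h/16$ satisfies
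$7\bar\varepsilon_r/16\le\hat w\le\bar\varepsilon_r$ and
$|\hat t|\le q_r/8$. At this point $\psi_r$ has gradient $h$ and value at
least $\bar\varepsilon_r^2/16$, whereas
$$
\psi_j\le-\frac{\bar\varepsilon_j^2}{8}+\frac{\bar\delta_jq_j}{8}=0\quad(j<r),
\qquad
\psi_j\le\frac{\bar\varepsilon_r^2}{20}+\frac{\bar\varepsilon_r^2}{3200}
<\frac{\bar\varepsilon_r^2}{16}\quad(j>r).
$$
So $h\in\partial\psi_0(\hat w,\hat t)$, and (\ref{eq:5.3}) proves the claim.

Choose $B_0$ with $\delta_l\le B_0\min\{1,\varepsilon_l/2\}$ for all $l$.
Take (\ref{eq:5.1}) with $\Psi=w^2+\psi$ and $B=10+B_0$, and let
$z^0=(1,1,0,-1,-1)$. Since $\psi\to\infty$ as $|t|\to\infty$, uniformly in
$w\in[0,1]$, there is $S>0$ such that $|x_1|+|x_2|+|x_3|\le S/2$ whenever
$x_1\in[0,1]$ and $f(x)\le f(z^0)$. Set
$$
X=[0,1]\times[-2S-\varepsilon_1,\,2S+\varepsilon_1]^4 .
$$
As $g_4=g_5=0$, each step involves one of the first three coordinates, so
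$\lambda\le S$.

Now we describe the run. Whenever $|g_3|\ge\delta_l$, it pairs index 3 with
4 or 5. Otherwise it takes any admissible pair. It also keeps a target
$T\in\{-2S,2S\}$. In every step involving 4 or 5, it chooses between these
two indices so that $x_4-x_5$ moves towards $T$ (either way if
$x_4-x_5=T$). If $|x_4-x_5-T|\le S$ at the end of a stage, the sign of $T$
is reversed. By induction, $|x_4-x_5|\le3S$ and $|x_4|,|x_5|\le2S$. Hence
the bounds of coordinates $2,\dots,5$ never prevent a pair from being free,
and all these choices are available.

A step changing $x_1$ or $x_2$ is made only when $|\Psi_t|<\delta_l$. Under
(\ref{eq:5.2}) this gives $|\Psi_w|+|\Psi_t|\le Bw$. By Lemma
\ref{lm:5.1}, (\ref{eq:5.2}) therefore holds throughout. At $z^{l_r}$ we
cannot have $w\ge\bar\varepsilon_r$, since the stopping rule would give
$2w\le g_1+g_2<2\bar\delta_r\le2\bar\varepsilon_r$. Thus
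$\bar\varepsilon_r/2\le w<\bar\varepsilon_r$. The stopping rule also gives
$|\psi_t|<\bar\delta_r$. As $\psi_t$ is non-decreasing in $t$,
(\ref{eq:5.4}) implies
$$
(-1)^rz_3^{l_r}>q_r/16 .
$$
Besides, $|z_1^{l_r}+z_2^{l_r}|\le3\bar\varepsilon_r$ and
$\sum\bar\varepsilon_r<\infty$. It follows that
$x_4+x_5=-(x_1+x_2+x_3)$ has infinite total variation. So the stepsizes of
the steps involving 4 or 5 have an infinite sum. Each such step reduces
$|x_4-x_5-T|$ by $\lambda$ or leaves it at most $S$. Therefore the target
is reversed infinitely often. This means that each of the inequalities
$z_4^l-z_5^l\ge S$ and $z_4^l-z_5^l\le-S$ holds for infinitely many $l$.
\QED

We can now state the criterion.

\begin{theorem}\label{thm:5.1}
Fix $\sigma,\theta\in(0,1)$, and let the sequences
$\{\varepsilon_l/\delta_l\}$ and $\{\varepsilon_l^2/\delta_l\}$ be
eventually monotone. Then $\{z^l\}$ converges in every run of (BCV) on
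every problem satisfying {\bf (A)} if and only if {\bf (B1)} and {\bf (B2)}
hold.
\end{theorem}
{\bf Proof.}
Theorem \ref{thm:4.1} gives sufficiency, and Proposition \ref{pro:5.1}
gives necessity of {\bf (B1)}. Let {\bf (B2)} fail. Then
$\varepsilon_l/\delta_l$ is unbounded, since otherwise the terms of the
series would be $O(\delta_{l-1}-\delta_l)$. Hence this ratio is eventually
non-decreasing, and $\delta_l/\varepsilon_l$ is bounded. If
$\varepsilon_l^2/\delta_l$ is eventually non-increasing, apply Proposition
\ref{pro:5.3}. Otherwise it does not tend to zero, and Proposition
\ref{pro:5.2} applies. \QED

\section{Modifications and applications}\label{s6}

Let us apply Theorem \ref{thm:5.1} to the usual rules. For
$\delta_{l+1}=\nu\delta_l$ and $\varepsilon_{l+1}=\kappa\varepsilon_l$ with
$\nu,\kappa\in(0,1)$, convergence is guaranteed exactly when
$\kappa^2<\nu$. The choice $\nu=\kappa=1/2$ in the experiments of
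\cite{Kon} meets this condition. For $\nu=1/4$ and $\kappa=1/2$,
Proposition \ref{pro:5.2} gives a problem on which no selection of pairs
avoids divergence. For $\delta_l=l^{-a}$ and $\varepsilon_l=l^{-c}$ with
$a,c>0$, the condition is $2c>a$. For $\delta_l=4^{-l}$ and
$\varepsilon_l=2^{-l}l^{-c}$ it is $c>1/2$. In market terms, Theorem
\ref{thm:4.1} says that the total volume of all the transactions is finite.

The restriction to fixed data cannot be removed. In \cite{Kon}, stage $l$
may use an approximation $f_l$ of $f$. Take $X=[-1,1]^2$, $\beta=0$, $f=0$
and $f_l(x)=(-1)^l\delta_lx_1$. All the assumptions of \cite{Kon} hold, but
the stopping rule gives $|z_1^l+(-1)^l|<\varepsilon_l$. So no choice of
tolerances guarantees convergence in that generality.

Theorem \ref{thm:3.1} also applies to methods without tolerances. No
Lipschitz condition is needed there.

\begin{proposition}\label{pro:6.1}
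Let $f$ be convex on a convex set $Y\subseteq\mathbb{R}^n$, and let
$\{x^k\}\subset Y$ be bounded. Suppose there are $c>0$ and $s_k>0$ such
that, for all $k$,
\begin{gather*}
f(y)\ge f(x^k)-s_k\|y-x^k\|\quad\forall y\in Y,\\
f(x^{k+1})\le f(x^k)-cs_k\|x^{k+1}-x^k\|.
\end{gather*}
Then $\sum_k\|x^{k+1}-x^k\|\le(2/c)\,C(n,c/2)\diam\{x^k\}$. In particular,
$\{x^k\}$ converges.
\end{proposition}
{\bf Proof.}
Each $y\in\conv\{x^{k+1},\dots,x^N\}$ satisfies $f(y)\le f(x^{k+1})$, hence
$\|y-x^k\|\ge c\|x^{k+1}-x^k\|$. Apply Theorem \ref{thm:3.1} with
$\eta=c/2$ and let $N\to\infty$. \QED

Consider first the most violated pair method with the Armijo rule, which
served for comparison in \cite{Kon}; see also \cite{LLP09}. It selects the
pair with the largest difference $\Delta_k=g_i(x^k)-g_j(x^k)>0$ subject to
$x_i^k>\alpha'_i$ and $x_j^k<\alpha''_j$. By Lemma \ref{lm:2.1} and
(\ref{eq:2.1}), Proposition \ref{pro:6.1} applies with $Y=D$,
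$s_k=\sqrt n\,\Delta_k/2$ and $c=\sigma\sqrt{2/n}$. Thus its iterates
converge for every differentiable convex $f$.

Next, let $Y=\mathbb{R}^n$, let $f$ be differentiable and convex, and
suppose that the steps $d^k=x^{k+1}-x^k$ are made at non-stationary points
and satisfy
$$
-\langle f'(x^k),d^k\rangle\ge\tau\|f'(x^k)\|\,\|d^k\|,\qquad
f(x^{k+1})\le f(x^k)+\sigma\langle f'(x^k),d^k\rangle
$$
with a fixed $\tau>0$. Taking $s_k=\|f'(x^k)\|$ and $c=\sigma\tau$, we see
that every bounded sequence of this kind has finite length. This covers the
Armijo versions of the Gauss--Southwell method, of steepest descent in any
norm, and of variable metric methods with bounded condition numbers. It is
a convex counterpart of the theorem of \cite{AMA05} for analytic functions.
As usual, optimality of the limit requires in addition that the steps are
not too short.

\section{Conclusions}

We determined when the subsequential convergence of the selective
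bi-coordinate method can be improved to convergence of the whole sequence.
For fixed convex problems with Lipschitz gradient, conditions {\bf (B1)}
and {\bf (B2)} are sufficient. Condition {\bf (B1)} and the relation
$\varepsilon_l^2/\delta_l\to0$ are always necessary for such a guarantee,
and {\bf (B2)} is necessary under the monotonicity assumption of Theorem
\ref{thm:5.1}. The exact condition for irregular tolerances remains open.
Also, the constant in our proof of Theorem \ref{thm:3.1} grows very fast
with $n$, and its true order is unknown to us.

\end{document}
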